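# Prize Collecting Steiner Trees: Tradeoff Curves for All Root Sets at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson, Minkoff and Phillips showed that the growth phase of the Goemans-Williamson algorithm can be run without knowing the root. We show that it can also be run without knowing the quota or the network that has already been built. Consider an undirected graph with $n$ vertices, $m$ edges, and nonnegative integer costs and prizes. For fixed $\epsilon>0$ we construct, deterministically and in $\tilde O(m)$ time, an index of $\tilde O(n)$ bits. Given any set $R$ of roots and any quota, the index estimates in $\tilde O(|R|)$ time the cost of meeting the quota from $R$. The estimate is the cost bound of a network that can be built on request. It is at most $2+\epsilon$ times the sum of the cost and the radius of an optimal network, and hence always within a factor $4+2\epsilon$. The coefficient 2 on the cost is best possible: any smaller one requires $\Omega(n^2)$ bits, whatever constant multiplies the radius.

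For single roots we then remove the radius term. In total time $2^{O(1/\epsilon)}\tilde O(m)$ we approximate the optimal cost within $2+\epsilon$ for every root and every quota simultaneously, and so for every rooted $k$-MST instance on the graph. Quotas are met exactly throughout. Both results rest on a method for filling the gap between the solutions produced by two different prize multipliers.

## 1 Problem Definitions

We are given a connected undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges. Edge costs $c(e)$ and vertex prizes $p(v)$ are integers between 0 and $U$. We contract the edges of cost 0 and assume that $p(V)>0$. For a subgraph $N$, we write $c(N)$ for the cost of its edges and $p(N)$ for the prize of its vertices. The notation $\tilde O$ hides factors polynomial in $\log(nU/\epsilon)$.

For a nonempty set $R$ of *roots*, an *$R$-network* is a subgraph that contains $R$ and has a root in each component. Its *radius* $\mathrm{rad}(N)$ is the largest distance in $G$ from one of its vertices to $R$, so $\mathrm{rad}(N)\le c(N)$. We consider two of the problems studied by Johnson, Minkoff and Phillips [13], now with any number of roots.

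1. *GW-Minimization*: find an $R$-network $N$ that minimizes $c(N)+p(V\setminus V(N))$.
2. The *Quota* problem: given an integer $Q\le p(V)$, find a cheapest $R$-network with prize at least $Q$. We call its cost $OPT(R,Q)$.

The function $OPT(R,\cdot)$ is the *tradeoff curve* of $R$. With one root and unit prizes, the Quota problem is the rooted $k$-MST problem.

The algorithm of Goemans and Williamson [9] approximates GW-Minimization within a factor 2. It was shown in [13] that one growth phase of this algorithm serves every single root. That paper also drew tradeoff curves by multiplying the prizes by a geometric sequence of values. The curves had gaps, which were filled by a heuristic without a guarantee.

For $k$-MST, Arora and Karakostas [3] obtained a factor $2+\epsilon$ in time $n^{O(1/\epsilon)}$, and Garg [7] obtained a factor 2. Gholami et al. [8] recently reached 1.94281 and sketched a further improvement. Le [14] gave a randomized approximation scheme for minor-free graphs. These algorithms are polynomial, but their time bounds are not nearly linear even for one root and one quota. Hegde, Indyk and Schmidt [12] achieved nearly linear time for a related unrooted forest problem, with constant losses in both prize and size.

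We ask how much can be computed before $R$ and $Q$ are known. Theorem 4.2 shows that an index of nearly linear size approximates all $2^n-1$ tradeoff curves, with guarantee $(2+\epsilon)(c(N)+\mathrm{rad}(N))$ against every feasible network $N$. Theorem 4.3 gives the factor $2+\epsilon$, with no radius term, for all single roots and all quotas in nearly linear total time. We do not improve the ratio of [8] for an individual instance. Indeed, Theorem 4.4 shows that no index of subquadratic size for all root sets can go below 2.

## 2 Motivating Application: Extending an Access Network

In the application of [13], the graph is a street map, the prizes are estimates of revenue, and the planner wants to know what each level of revenue will cost. Such a planner seldom starts from one fixed point. New fiber can leave from any central office or any splice point on an existing cable. The set of these points changes with each office or lease under consideration.

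Each scenario is a root set $R$ with its own tradeoff curve. With our index the map is processed once. A scenario is then evaluated in time nearly proportional to its description, and adding or removing a root takes polylogarithmic time. The index returns costs. The network for a chosen scenario takes nearly linear time to produce.

## 3 Capping the GW-Algorithm

**3.1 The Growth Phase.** We use the unrooted growth of [13], but stop it at a prescribed time. Assume that all costs are even, and fix an ordering of $V$.

A *run* has two positive integer parameters, a *multiplier* $\lambda$ and a *cap* $\tau$. Each vertex $v$ starts as its own component, with funds $\lambda p(v)$ and radius $r(v)=0$. The *surplus* of a component is the sum of the funds of its vertices. Each round $t=1,\dots,\tau$ has two steps.

1. While some edge $uv$ with $r(u)+r(v)=c(uv)$ joins two components, at least one of which has positive surplus, add the edge to a forest $F$ and merge the components.
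2. Call the components with positive surplus *active*. In each active component $S$, every radius increases by 1, and the first vertex that still has funds pays 1. The pair $(t,S)$ is a *moat*.

We often identify a moat with its vertex set. A *cluster* is any set that is a component at some moment. The clusters form a binary forest under inclusion, and each is connected in $F$.

A cluster is *dead* if its surplus is 0 when it is merged or, for a final component, when the run ends. In particular, a component that is inactive in some round is dead. A final component that is not dead is a *survivor*. A *core* vertex is one that lies in no dead cluster, and the *core* of a survivor is the set of its core vertices.

LEMMA 3.1. *(a) Each edge $e$ crosses at most $c(e)$ moats, with equality for $e\in F$.*

*(b) Every survivor contains a core vertex. A core vertex lies in $\tau$ moats, and its survivor contains every vertex at distance less than $\tau$ from it.*

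*(c) A run can be carried out in $\tilde O(m)$ time.*

*Proof.* (a) While $u$ and $v$ are in different components, $uv$ has crossed $r(u)+r(v)$ moats, and afterwards it crosses no more. We must check that the slack $c(uv)-r(u)-r(v)$ cannot jump from 1 to $-1$.

Costs are even, so all radii in a component have the same parity. By induction, a component with positive surplus contains a vertex that has been active in every round so far. Hence the slack between two active components is even.

(b) A cluster formed by a merge has a child that is not dead. Descending through such children from a survivor leads to a core vertex. A core vertex is active in every round. A path from it to a vertex outside its survivor crosses all $\tau$ of its moats, so by (a) it has length at least $\tau$.

(c) We use edge splitting [5, 11]. An edge with slack $s$ sets an alarm at each end, due when that end's radius has grown by $\lceil s/2\rceil$. An alarm is therefore due by the time the slack reaches 0. When one rings, we discard the edge if it has become internal, merge if step 1 allows it, and otherwise reset both alarms. The slack halves each time, so an edge has logarithmically many alarms. Alarms for slack 0 wait until their component has positive surplus.

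Each component stores its radii and a heap of its alarms relative to a common offset, and we merge the smaller structure into the larger. A global heap gives the next alarm or exhausted surplus. ∎

**3.2 Comparing Two Multipliers.** Fix a set $R$, which in Sections 3.2, 3.3, 4.1 and 4.2 may be empty. It plays no part in the run and affects only the accounting. Let $w(v)$ be the number of moats that avoid $R$ and are paid for by $v$. Let
$$u(v)=\lambda p(v)-w(v)\ \ge\ 0.$$
We sum $w$ and $u$ over vertex sets and subgraphs as we do $p$. If $v$ lies in a dead cluster that avoids $R$, then $u(v)=0$.

It was noted in [13] that unrooted growth is monotone in the multiplier. We need a version for individual vertices. Fixed payment orders are used for related comparisons in [1, 8].

LEMMA 3.2. *Consider two runs with the same cap and with multipliers $\lambda$ and $\rho\lambda$, where $\rho\ge1$. Denote quantities of the second run by primes. Then $w'(v)\le\rho\,w(v)$ for every $v$.*

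*Proof.* Let $f(v)$ denote the current funds of $v$. We claim that after each step of each round,

- every component of the first run lies within a component of the second;
- $r'(v)\ge r(v)$ and $f'(v)\ge\rho f(v)$ for all $v$.

For step 1, let the second run finish the step, and then take the merges of the first run in order. Suppose that the first run merges along $uv$, and that the component of $u$ has positive surplus. The second run's component containing $u$ then has positive surplus too. Since $r'(u)+r'(v)\ge c(uv)$, that component already contains $v$.

In step 2, a vertex that is active in the first run is active in the second, so $r'\ge r$ persists. The inequality on funds could fail only if $v$ pays in the second run while $f(v)>0$. In that case all earlier vertices of its second-run component have $f'=0$, and hence $f=0$. So $v$ pays in the first run as well, and $f'(v)-1\ge\rho(f(v)-1)$.

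Thus, through any given round, $v$ has paid at most $\rho$ times as much in the second run as in the first. Apply this to the last round in which its second-run component avoids $R$. Through that round its first-run component also avoids $R$. If there is no such round, then $w'(v)=0$. ∎

**3.3 Pruning with Many Roots.** Let $K$ be a subforest of $F$ with a set $X$ of roots, where $R\subseteq X\subseteq V(K)$. A cluster or tree is *rootless* if it avoids $X$. A cluster $S$ is *full* if $S\setminus V(K)$ is a union of dead clusters. We call $K$ *tidy* if the following hold.

- **(T1)** No tree of $K$ has two roots, and every rootless tree contains a core vertex.
- **(T2)** For every cluster $S$, either $K[S]$ is connected or each of its components contains a root.
- **(T3)** No rootless dead cluster is crossed by exactly one edge of $K$.
- **(T4)** Every rootless cluster that meets $K$ is full.

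The following procedure extends the pruning rule of [9].

```
Prune(K, X)
  Scan the edges of K in the order in which they entered F.
    Drop an edge if both of its ends are already connected
    to roots by edges kept so far.
  While some rootless dead cluster is crossed by exactly
  one edge, delete its vertices.
```

LEMMA 3.3. *Suppose that $K$ satisfies (T2) and (T4), and that each rootless tree contains a core vertex. Then Prune returns a tidy forest in $\tilde O(n)$ time. It creates no new rootless tree.*

*Proof.* After the scan no tree has two roots. Both ends of a dropped edge are connected to roots, so no rootless tree is created.

For (T2), note that the edges inside a cluster $S$ are scanned before any edge that crosses $S$. If none of them is dropped, $K[S]$ is unchanged. Otherwise $S$ contains a root, and by (T2) every old component of $K[S]$ contains one. Each new component is either an old one or contains an end of a dropped edge, so it too contains a root.

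By (T2), each later deletion removes a subtree that hangs from one edge. This subtree contains no root and no core vertex, so (T1) and (T2) persist. The deleted cluster is dead, so (T4) persists. The loop ends when (T3) holds.

To implement the loop, direct each tree away from its root, or from a core vertex if it has no root. We seek rootless dead clusters that meet $K$ and that no edge leaves. The clusters left by a given edge form a path in the cluster forest. A heavy path decomposition therefore maintains the number of edges leaving each cluster, and finds zeros, in polylogarithmic time per operation. ∎

If $K$ has $\nu$ rootless trees, define its *bill* to be $\beta(K)=c(K)+2\tau\nu$. The second term will pay for attaching those trees. The next lemma is the degree count of [9], with an exceptional vertex as in [7].

LEMMA 3.4. *If $K$ is tidy, then $\beta(K)\le 2w(V(K)\setminus X)$. If $K$ satisfies (T1) and (T2), and all clusters that violate (T3) or (T4) contain a vertex $z$, then*
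$$\beta(K)\le 2w\bigl(V(K)\setminus(X\cup\{z\})\bigr)+2\tau .$$

*Proof.* By Lemma 3.1(a), $c(K)$ is the number of crossings between moats and edges of $K$. Fix a round. For each component $S$ present in step 2, contract every connected piece of $K[S]$. The result is a forest. By (T2), a rootless $S$ that meets $K$ yields one node, and every other node contains a root.

Suppose there are $a$ active and $b$ inactive rootless nodes. By (T1) the forest has $a+b-\nu$ edges. An inactive rootless node has degree at least 2, by (T1) and (T3). So the active nodes have total degree at most $2a-2\nu$. Summing over the rounds, $\beta(K)$ is at most twice the number of rootless moats that meet $K$.

Such a moat is full. Its vertices outside $K$ therefore lie in smaller dead clusters and have no funds when it grows. It is thus paid for by a vertex of $V(K)\setminus X$, and it avoids $R$. This proves the first bound.

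For the second bound, only the component containing $z$ is exceptional in each round. If it is inactive, the degree bound rises by at most 1. If it is active, we omit its moat from the count at a price of at most 2. ∎

Let $\mathcal A$ be a set of survivors that avoid $R$. Take the trees of $F$ that meet $R$ or span a member of $\mathcal A$, and apply Prune with roots $R$. We call the result the *pruned forest* $K(R,\mathcal A)$. It contains all core vertices of those trees.

LEMMA 3.5. *Let $K=K(R,\mathcal A)$ and $Y\subseteq V$. Suppose that every survivor whose core meets $Y$ either meets $R$ or belongs to $\mathcal A$. Then $\lambda p(Y)-u(K)$ is at most the number of moats that meet $Y$ and avoid $R$.*

*Proof.* Let $v\in Y$ have $u(v)>0$, so that $v$ lies in no dead cluster avoiding $R$. If the final component of $v$ avoids $R$, then $v$ is a core vertex, and that component belongs to $\mathcal A$. In either case $v$ is in the forest given to Prune, and it is never deleted.

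Hence $u(Y)\le u(K)$, which gives $\lambda p(Y)-u(K)\le w(Y)$. Every moat counted by $w(Y)$ meets $Y$ and avoids $R$. ∎

**3.4 GW-Minimization for Every Root Set.** Put $K(R)=K(R,\emptyset)$ and $\Phi(R)=u(K(R))$. This number can be found without pruning.

Deleted vertices have $u=0$, so $\Phi(R)$ is the sum of $u$ over the final components that meet $R$. This sum is the number of moats that meet $R$ plus the final surplus of those components. Give each cluster a weight equal to the number of rounds in which it was active, adding the final surplus for a survivor. Then
$$\Phi(R)=\text{the total weight of the clusters that meet }R. \tag{1}$$

For a cluster $S$, let $W(S)$ be the total weight of the clusters containing $S$. List $R$ in a depth-first order of the cluster forest. Then (1) is the sum of $W(\{v\})$ over $v\in R$, minus $W$ of the lowest common ancestor of each consecutive pair that has one. We can therefore compute $\Phi(R)$ in $\tilde O(|R|)$ time. With $R$ in a balanced search tree, we can update it in $\tilde O(1)$ time when a root is added or removed.

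THEOREM 3.1. *In $\tilde O(m)$ time one can build an index of $\tilde O(n)$ bits that, given any nonempty $R$, returns in $\tilde O(|R|)$ time a value between the optimum of GW-Minimization and twice that optimum.*

*Proof.* Double all costs and prizes, and make one run with $\lambda=1$ and $\tau>c(E)$. We return $2(p(V)-\Phi(R))$, rescaled.

By Lemma 3.4, $c(K(R))\le 2(p(K(R))-\Phi(R))$. So the returned value is at least the objective value of $K(R)$.

By Lemma 3.1(b), any survivor is all of $V$, so Lemma 3.5 applies to every $R$-network $N$. A moat that meets $N$ and avoids $R$ is crossed by an edge of $N$. Hence $p(N)-\Phi(R)\le c(N)$, that is, $p(V)-\Phi(R)\le c(N)+p(V\setminus V(N))$. ∎

## 4 Quotas and the Tradeoff Curves

The prize of the pruned forest may jump far past the quota between one multiplier and the next. The algorithms of [7, 8] locate the exact multiplier at which the jump occurs, and this depends on both the root and the quota.

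We work instead with two precomputed runs, whose clusters may be quite different. We build up the larger solution gradually, and use its vertices as extra roots for pruning the smaller one.

**4.1 Building a Forest One Vertex at a Time.** Designate one core vertex in each rootless tree of a pruned forest as its *anchor*. The following ordering is a version, for many roots, of the selection procedure of Garg [7]; see also [4, 8].

LEMMA 4.1. *Let $K$ be a pruned forest for $R$. In $\tilde O(n)$ time one can find forests $R=P_0\subset P_1\subset\dots\subset P_\ell=K$ with the following properties. Each $P_i$ with $i\ge1$ adds one vertex $z_i$, which either is an anchor or is attached by one edge. With roots $R$, the forest $P_i$ satisfies (T1) and (T2), and every cluster that violates (T3) or (T4) contains $z_i$.*

*Proof.* Direct each tree away from its root or anchor, and let an imaginary edge enter each anchor. We construct the sequence backwards, always deleting from the current forest $P$ a vertex that no edge leaves. This preserves (T1) and (T2).

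By (T2), exactly one edge enters each rootless cluster that meets $P$. Call such a cluster *pendant* if no edge leaves it. Call it *bad* if it is not full, or if it is dead and pendant. We must delete only vertices that lie in all bad clusters.

Suppose that $S$ is pendant and that all bad clusters contain $S$. Deleting all of $P\cap S$ has the following effects.

- (i) Only clusters that strictly contain $S$ can cease to be full. None does if $S$ is dead.
- (ii) Every dead pendant cluster that remains contains the tail of the edge that entered $S$. Indeed, such a cluster either has just lost that outgoing edge, or was already bad. In the second case it contains $S$, and by connectivity it contains the tail.

If the entering edge was imaginary, a whole tree has vanished and no bad cluster remains.

We show by induction on $|S|$ that such an $S$ can be deleted in a permitted order. This is clear for a singleton. Otherwise let $S_1$ and $S_2$ be the children of $S$, where $S_1$ contains the entered vertex. If $S_2$ meets $P$, then it is pendant, and we delete it by induction.

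By (i) and (ii), we now have the following invariant: all clusters that meet $P$, are rootless and are not full contain $S$, and the dead pendant clusters share a vertex of $S_1$. Let $D$ be the smallest dead pendant cluster if there is one inside $S_1$, and let $D=S_1$ otherwise. Then $D$ is pendant and lies in every bad cluster, so we delete it by induction. If $S$ still meets $P$, the invariant holds again by (i) and (ii), and we repeat.

Now consider the whole forest, which initially has no bad cluster. Among the maximal rootless clusters that meet $P$, one whose entered vertex is deepest is pendant. Delete it. By (i), all rootless clusters that still meet $P$ are full. Next, as long as a dead pendant cluster exists, delete the smallest one, which is permitted by (i) and (ii). There is then no bad cluster, and we repeat until only $R$ is left.

Each cluster is treated at most once, and the counters of Lemma 3.3 find the dead pendant clusters. ∎

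**4.2 Filling the Gaps.** The next theorem is the main tool of the paper.

THEOREM 4.1. *Let two runs with cap $\tau$ have multipliers $\lambda$ and $\rho\lambda$, where $\rho\ge1$. Let $K$ and $K'$ be pruned forests of these runs for the same $R$, with any choice of anchors. Suppose that $q>p(K)$, and that*
$$q\le p(K')\qquad\text{or}\qquad \lambda q-u(K)\le w'(K')/\rho .$$
*Put $D=2\rho(\lambda q-u(K))+2\tau$, and let $\eta>0$. In time $\tilde O((1+D/\eta)n)$ one can find a subgraph $Z$ containing $R$ and a set $A$ of anchors such that every component of $Z$ meets $R\cup A$, and*
$$p(Z)\ge q,\qquad c(Z)+2\tau|A|\le D+\eta .$$

*Proof.* Apply Lemma 4.1 to $K'$. We maintain one of its forests $P_i$, and a tidy forest $J$ of the first run whose roots are $V(J)\cap V(P_i)$. Initially $i=0$ and $J=K$. Let $Z=P_i\cup J$, and let $A$ consist of the anchors of the rootless trees of $P_i$ and $J$. Every component of $Z$ meets $R\cup A$, and
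$$c(Z)+2\tau|A|\le\beta(P_i)+\beta(J).$$

While $p(Z)<q$, we perform the following *stage*.

1. Increase $i$ by one.
2. Keep increasing $i$ as long as the total further rise in $\beta(P_i)$ is at most $\eta$.
3. Replace $J$ by Prune$(J,\,V(J)\cap V(P_i))$.

Adding roots preserves (T2) and (T4). So by Lemma 3.3 the new $J$ is tidy, and its bill has not increased.

A vertex deleted from $J$ lies in a dead cluster that avoids $R$, and so has $u=0$. Hence $u(Z)\ge u(K)$ at all times. Equivalently,
$$w(Z)\le\lambda p(Z)-u(K). \tag{2}$$

The process stops at the latest when $P_i=K'$. At that point $p(Z)\ge p(K')$. Also $\lambda p(Z)\ge u(K)+w'(K')/\rho$, by (2) and Lemma 3.2. Either hypothesis on $q$ then gives $p(Z)\ge q$.

At the start of any stage, Lemma 3.4, Lemma 3.2 and (2) give
$$
\begin{aligned}
\beta(P_{i+1})+\beta(J)&\le 2w'(P_i)+2\tau+2w\bigl(V(J)\setminus V(P_i)\bigr)\\
&\le 2\rho\,w(Z)+2\tau\ \le\ D .
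\end{aligned}
$$
The rest of the stage adds at most $\eta$, which proves the cost bound. Two consecutive stages raise $\beta(P_i)$ by more than $\eta$, so there are $O(1+D/\eta)$ stages. ∎

**4.3 The Curves of All Root Sets.** From now on let $\epsilon=1/h$ for an integer $h\ge2$, and multiply all costs by $M=2h^3p(V)$. Define
$$g_0=h,\qquad g_{i+1}=\lfloor(1+\epsilon)g_i\rfloor .$$
Let $\Gamma$ consist of the terms of this sequence up to and including the first that exceeds $2c(E)$. Thus $|\Gamma|=\tilde O(1/\epsilon)$. The proofs below give factors $2+O(\epsilon)$, and the statements follow by rescaling $\epsilon$.

THEOREM 4.2. *In deterministic time $\tilde O(m/\epsilon^2)$ one can build an index of $\tilde O(n/\epsilon^2)$ bits with the following properties.*

*(a) Given a nonempty $R$ and a quota $Q\le p(V)$, it returns in time $\tilde O(|R|/\epsilon^2)$ a value $EST(R,Q)$ such that, for every $R$-network $N$ with $p(N)\ge Q$,*
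$$OPT(R,Q)\ \le\ EST(R,Q)\ \le\ (2+\epsilon)\bigl(c(N)+\mathrm{rad}(N)\bigr).$$

*(b) An $R$-network with prize at least $Q$ and cost at most $EST(R,Q)$ can be built from the index in further time $\tilde O(n/\epsilon)$.*

*(c) If $R$ changes by insertions and deletions, each change and each query $Q$ takes time $\tilde O(1/\epsilon^2)$.*

*Proof.* Make a run for every pair $\lambda,\tau\in\Gamma$, and store its forest and its weighted clusters. Store also the prizes and one spanning tree of $G$. If $Q\le p(R)$, return 0. Otherwise return
$$EST(R,Q)=(1+\epsilon)\min_{\tau\in\Gamma}\Bigl\{\,2\tau+2(1+\epsilon)\max_{\lambda\in\Gamma}\bigl(\lambda Q-\Phi_{\lambda,\tau}(R)\bigr)\Bigr\}.$$
The bounds on size, preprocessing, queries and updates follow from Lemma 3.1(c) and Section 3.4.

To build the network, fix the minimizing $\tau$ and compute $K(R)$ for each $\lambda$. For $\lambda=h$ the total funds are less than the cost of any edge. So $K(R)=R$, which misses the quota.

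Suppose that the largest $\lambda$ also misses the quota. Then $\lambda Q-\Phi(R)\ge\lambda>c(E)$, and the spanning tree is cheap enough. Otherwise two consecutive multipliers give forests with $p(K)<Q\le p(K')$. These forests have no anchors, so Theorem 4.1 with $q=Q$ and $\eta=\epsilon D$ yields an $R$-network of cost at most $EST(R,Q)$. This proves (b) and the first inequality of (a).

For the second inequality, let $\tau$ be the least member of $\Gamma$ greater than $\mathrm{rad}(N)$. Since $\mathrm{rad}(N)\ge M$, we have $\tau\le(1+\epsilon)\,\mathrm{rad}(N)$. By Lemma 3.1(b), every survivor whose core meets $N$ contains a root. Lemma 3.5 then gives $\lambda Q-\Phi_{\lambda,\tau}(R)\le c(N)$ for every $\lambda$. Hence
$$EST(R,Q)\le2(1+\epsilon)^2\bigl(c(N)+\mathrm{rad}(N)\bigr).$$
∎

**4.4 Removing the Radius Term for Single Roots.** We now keep the cap at about $\epsilon$ times the optimum, so that the error $2\tau$ is negligible. The optimal tree may then visit survivors that do not contain the root, but it visits only $O(1/\epsilon)$ of their cores.

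Arora and Karakostas [3] control a similar error by guessing a few vertices of the optimal tree. We instead select survivors by a dynamic program that serves all roots together.

THEOREM 4.3. *In deterministic time $2^{O(1/\epsilon)}\tilde O(m)$ one can compute, for every vertex $v$, a list of $\tilde O(1/\epsilon)$ pairs $(C,P)$ with the following properties.*

*(a) For every $Q\le p(V)$, some pair has $P\ge Q$ and $C\le(2+\epsilon)\,OPT(\{v\},Q)$.*

*(b) For any pair, a tree containing $v$ with cost at most $C$ and prize at least $P$ can be built in time $2^{O(1/\epsilon)}\tilde O(m)$.*

In particular, for fixed $\epsilon$ this is a nearly linear time $(2+\epsilon)$-approximation for the rooted Quota and $k$-MST problems. Minimizing over $v$ gives the same for the unrooted problems.

We need two more lemmas. The first shows that the factor 2 leaves enough room to pay for connecting the survivors. Let $G_\tau$ be obtained from $G$ by subdividing each edge of cost more than $\tau$ at distance $\tau$ from each of its ends.

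LEMMA 4.2. *Let $T$ be a tree of $G$ containing $v$. There is a tree $B$ of $G_\tau$ that contains $v$, comes within distance $2\tau$ of every vertex of $T$, and has the following property. In every run with cap $\tau$, at most $c(T)-c(B)/2+\tau$ moats meet $T$.*

*Proof.* View $T$ in $G_\tau$, rooted at $v$. The *height* of a vertex is the greatest length of a downward path from it. Let $B$ be induced by $v$ and the vertices of height at least $\tau$.

The lower end of an edge of cost more than $\tau$ has height at least $\tau$. So every edge that leaves $B$ costs at most $\tau$, and all of $T$ is within $2\tau$ of $B$.

Let $B$ have $\ell$ leaves other than $v$. Extend each by a longest downward path. This gives a subtree $B^+$ of $T$, made of whole edges of $G$, with $c(B^+)\ge c(B)+\tau\ell$.

Suppose that $y$ moats meet $T$ and avoid $v$. Such a moat that misses $B^+$ is crossed by an edge of $T\setminus B^+$. One that meets $B^+$ is crossed by two edges of $B^+$, unless it contains one of the $\ell$ leaves. There are at most $\tau\ell$ of these exceptions, and each is crossed at least once. By Lemma 3.1(a),
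$$2y\le 2\bigl(c(T)-c(B^+)\bigr)+c(B^+)+\tau\ell\le 2c(T)-c(B).$$
At most $\tau$ further moats contain $v$. ∎

The second lemma lets us propagate prizes without rounding them. It uses a theorem of Górkiewicz and Karczmarz [10, Theorem 1.1]. In a digraph with weights in $\{0\}\cup[1,W]$, upper estimates within a factor $1+\delta$ of all distances from a source can be maintained explicitly and deterministically under $\Delta$ insertions of edges leaving the source. The total time is $O(m\log(nW)\log^2 n/\delta+\Delta)$.

LEMMA 4.3. *Given values $g(x)\in\mathbb Z\cup\{-\infty\}$ on the vertices of $G_\tau$ and numbers $r\ge0$, $\eta>0$, one can compute in time $\tilde O((1+r/\eta)m)$ a function $\mathrm{Spread}(g,r)$ that satisfies*
$$\max_{d(x,y)\le r}g(y)\ \le\ \mathrm{Spread}(g,r)(x)\ \le\max_{d(x,y)\le r+\eta}g(y),$$
*where $d$ is the distance in $G_\tau$.*

*Proof.* Add a source, and insert edges of weight 0 from it to the vertices in decreasing order of $g$. Use $\delta=\eta/(r+2\eta)$. When the estimate for $x$ first becomes at most $r+\eta$, assign to $x$ the value of the vertex just inserted. This happens no later than the first insertion within distance $r$ of $x$, and no earlier than the first insertion within distance $r+\eta$. ∎

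*Proof of Theorem 4.3.* We apply Sections 3.2, 3.3 and 4.2 with $R=\emptyset$. The *kernel* of a survivor $S$ is the tree $K(\emptyset,\{S\})$, and its *mass* is the sum of $w$ over that tree, in the survivor's own run. A pruned forest is then a union of kernels.

*The tables.* Do the following for all $\eta,\lambda\in\Gamma$. Put $\tau=h\eta$, and let $\lambda'$ follow $\lambda$ in the sequence $(g_i)$. Make the two runs with cap $\tau$ and multipliers $\lambda$ and $\lambda'$. Their survivors are the *items*.

- An item of the first run, with mass $\mu$, has *load* $(\lceil\mu/\eta\rceil,0)$. Its *gain* is the prize of its kernel.
- An item of the second run, with mass $\mu'$, has load $(0,\lfloor\mu'/\eta\rfloor)$ and gain 0.

Gains and loads add over sets of items. We discard sets whose first load exceeds $10h^2$, and we truncate the second load at $10h^2$.

To keep the chosen items distinct we use color coding [2] with $j=2h+2$ colors. By [15], one can construct $2^{O(j)}\log n$ colorings, in time $2^{O(j)}n\log n$, such that any $j$ items receive distinct colors in at least one of them.

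For each coloring we run a recurrence of Dreyfus-Wagner type [6]. It computes functions $H_{I,a,b,s}$ on the vertices of $G_\tau$. Here $I$ is a nonempty set of colors, $(a,b)$ is a load, and $0\le s\le10h^2$.

If $|I|=1$, let $g(x)$ be the largest gain of an item that has this color and load and whose core contains $x$. Let $g(x)=-\infty$ if there is no such item. Set
$$H_{I,a,b,s}=\mathrm{Spread}(g,\,2\tau+s\eta).$$
If $|I|\ge2$, let $H_{I,a,b,s}$ be the pointwise maximum of
$$\mathrm{Spread}\bigl(H_{I_1,a_1,b_1,s_1}+H_{I_2,a_2,b_2,s_2},\ (s-s_1-s_2)\eta\bigr).$$
The maximum is over partitions of $I$ into nonempty $I_1,I_2$, over loads that add up to $(a,b)$, and over $s_1+s_2\le s$. All the tables together take time $2^{O(h)}\tilde O(m)$.

Two facts follow by induction on $|I|$.

**(F1)** If $H_{I,a,b,s}(x)$ is finite, there is a set of items, one of each color in $I$, with load $(a,b)$ and gain at least $H_{I,a,b,s}(x)$. Moreover, one can choose an anchor in the core of each item so that any set $A$ of these anchors can be connected to $x$ at cost at most $(s+2|I|-1)\eta+2\tau|A|$.

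Indeed, the entry comes from $2|I|-1$ applications of Spread, and each adds at most $\eta$ to its radius. The last path to an anchor is bought only if that anchor is in $A$. The items and paths are recovered with one shortest path computation per application.

**(F2)** Suppose that a set of items has distinct colors $I$ and load $(a,b)$, and that a tree $B\ni x$ of $G_\tau$ comes within $2\tau$ of each of their cores. Then $H_{I,a,b,s}(x)$ is at least their gain whenever $s\ge\lfloor c(B)/\eta\rfloor+2|I|-1$.

This is immediate for one item. For more, assign each item to a vertex of $B$ within $2\tau$ of its core. Follow $B$ from $x$ to the first vertex at which the items split into two nonempty groups served by edge-disjoint subtrees. Apply induction to the groups, and round the length of the initial path up to a multiple of $\eta$.

*The lists.* Put $(0,p(v))$ on the list of $v$. Now take each finite entry $\gamma=H_{I,a,b,s}(v)$ and each integer $i\ge0$ such that $i=0$ or $a+i\le b/(1+\epsilon)$. Add the pair
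$$C=(s+2j+1)\eta+2\tau+2(1+\epsilon)(a+i)\eta,\qquad P=\gamma+i\eta/\lambda .$$
At the end, round the positive costs up to powers of $1+\epsilon$ and keep the largest prize for each cost.

*Proof of (b).* Take the items and anchors given by (F1). Let $K$ and $K'$ be the unions of their kernels in the two runs. Then $p(K)\ge\gamma$, $w(K)\le a\eta$ and $w'(K')\ge b\eta$.

If $i=0$, use $K$ itself, whose bill is at most $2a\eta$ by Lemma 3.4. If $i>0$, put $q=p(K)+i\eta/\lambda$. Then
$$\lambda q-u(K)=w(K)+i\eta\le(a+i)\eta\le w'(K')/(1+\epsilon),$$
so Theorem 4.1 applies.

In both cases, connect the anchors in use to $v$ as in (F1). A connection in $G_\tau$ between vertices of $G$ gives one in $G$ that costs no more. A spanning tree of the result has cost at most $C$ and prize at least $P$.

*Proof of (a).* Let $Q>p(v)$, and let $T$ be an optimal tree, so that $c(T)\ge M$. Take the least $\eta\in\Gamma$ with $h^2\eta\ge c(T)$. Then
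$$\epsilon\,c(T)\le\tau\le\epsilon(1+\epsilon)\,c(T).$$
Let $B$ be given by Lemma 4.2, and put $y=c(T)-c(B)/2+\tau$.

For each $\lambda$, let $\mathcal A_\lambda$ be the set of survivors whose core meets $T$. All but one of them avoid $v$, and each of those has $\tau$ moats crossed by $T$. Hence $|\mathcal A_\lambda|\le h+1$.

For $\lambda=h$ the total funds are less than $\tau$, so there is no survivor. The largest $\lambda$ exceeds $\tau$, so in that run every vertex with a positive prize is a core vertex. There are therefore consecutive $\lambda,\lambda'\in\Gamma$ for which the forests $K=K(\emptyset,\mathcal A_\lambda)$ and $K'=K(\emptyset,\mathcal A_{\lambda'})$, each in its own run, satisfy $p(K)<Q\le p(K')$. By Lemmas 3.5 and 4.2,
$$w(K)+\lambda\bigl(Q-p(K)\bigr)=\lambda Q-u(K)\le y .$$

Let $(a,b)$ be the load of the items of $\mathcal A_\lambda$ and $\mathcal A_{\lambda'}$ together. Put $i=\lceil\lambda(Q-p(K))/\eta\rceil$ and $s=\lfloor c(B)/\eta\rfloor+2j-1$. Then $s\le10h^2$, and
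$$a+i\le y/\eta+h+2\le h^2+2h+2 .$$
By (F2), some coloring gives an entry $H_{I,a,b,s}(v)\ge p(K)$. There are two cases.

If $a+i\le b/(1+\epsilon)$, this entry yields a pair with $P\ge Q$ and
$$C\le c(B)+2(1+\epsilon)y+O(\tau)\le(2+O(\epsilon))\,c(T).$$

Otherwise $b<(1+\epsilon)(a+i)<10h^2$, so $b$ was not truncated. Consider the tables in which $\lambda'$ is the first multiplier. There the items of $\mathcal A_{\lambda'}$ have gain $p(K')\ge Q$ and load $(a',0)$, where
$$a'\le b+h+1\le10h^2,\qquad a'\eta\le(1+\epsilon)y+O(\tau).$$
By (F2), taking $i=0$ yields a pair with $P\ge Q$ and
$$C\le c(B)+2(1+\epsilon)^2y+O(\tau)\le(2+O(\epsilon))\,c(T).$$
∎

**4.5 The Factor 2 Cannot Be Improved.** The indexes of Theorems 3.1 and 4.2 answer queries without access to $G$, and their size does not grow with $m$. Below the factor 2 this is impossible, however much time is allowed.

THEOREM 4.4. *Fix $\delta>0$ and $\gamma\ge0$. Consider a deterministic index that, without access to $G$, does one of the following.*

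*(a) For every $R$ and $Q$, it returns a value that is at least $OPT(R,Q)$ and at most $(2-\delta)c(N)+\gamma\,\mathrm{rad}(N)$ for every $R$-network $N$ with $p(N)\ge Q$.*

*(b) For every $R$, it returns a value between the optimum of GW-Minimization and $2-\delta$ times that optimum.*

*Then for infinitely many $n$ the index uses $\Omega(n^2)$ bits on some $n$-vertex graph with unit costs and prizes in $\{0,2\}$.*

*Proof.* Fix an integer $t>\gamma/\delta$. Given an $\ell\times\ell$ matrix $X$ of bits, form a graph with sites $s_1,\dots,s_\ell$, customers $a_1,\dots,a_\ell$, and a hub adjacent to all of them. Join $s_i$ to $a_j$ when $X_{ij}=1$. Customers have prize 2 and all other vertices have prize 0. Take $t$ copies of this graph and join their hubs in a path, so that $n=t(2\ell+1)$.

To read $X_{ij}$, let $R$ contain, in every copy, the site $s_i$ and all customers other than $a_j$. Let $Q=p(V)$.

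If $X_{ij}=1$, a network of cost $t$ and radius 1 collects every prize. Either kind of index then returns less than $2t$.

Suppose that $X_{ij}=0$. A network that contains a copy of $a_j$ also contains one of its neighbors, which lies in the same copy and is not a root. An $R$-network has at least as many edges as it has non-root vertices. So each copy contributes at least 2, either in edges or in lost prize, and both optima are at least $2t$.

The index therefore determines $X$, and so it needs at least $\ell^2$ bits for some $X$. ∎

## 5 Conclusion

Unrooted growth with a geometric sequence of multipliers was used in [13] as a heuristic. Once the runs are also capped at a geometric sequence of times, they approximate the tradeoff curve of every root set, with the best leading constant that any summary of subquadratic size can have.

Two questions remain. For arbitrary root sets we have not removed the radius term, so the best purely multiplicative ratio for the Quota problem, with an index of nearly linear size, is known only to lie between 2 and 4. For single roots, our running time is exponential in $1/\epsilon$, and it would be useful to make it polynomial. We have not tested the algorithms experimentally. The index of Theorem 4.2, which needs only the growth phase and formula (1), is the natural one to try first.## References

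[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Prize-collecting Steiner tree: A 1.79 approximation. In *Proc. 56th ACM Symp. on Theory of Computing*, 2024.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42:844–856, 1995.

[3] S. Arora and G. Karakostas. A $2+\epsilon$ approximation algorithm for the $k$-MST problem. *Math. Programming*, 107:491–504, 2006.

[4] E. Breen, R. Mirka, Z. Wang, and D. P. Williamson. Revisiting Garg's 2-approximation algorithm for the $k$-MST problem in graphs. In *Proc. Symp. on Simplicity in Algorithms*, 2023.

[5] R. Cole, R. Hariharan, M. Lewenstein, and E. Porat. A faster implementation of the Goemans-Williamson clustering algorithm. In *Proc. 12th ACM-SIAM Symp. on Discrete Algorithms*, 2001.

[6] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.

[7] N. Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. In *Proc. 37th ACM Symp. on Theory of Computing*, pages 396–402, 2005.

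[8] I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.

[9] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24:296–317, 1995.

[10] A. Górkiewicz and A. Karczmarz. On incremental approximate shortest paths in directed graphs. arXiv:2502.10348, 2025.

[11] C. Hegde, P. Indyk, and L. Schmidt. A fast, adaptive variant of the Goemans-Williamson scheme for the prize-collecting Steiner tree problem. In *Workshop of the 11th DIMACS Implementation Challenge*, 2014.

[12] C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. In *Proc. 32nd International Conf. on Machine Learning*, 2015.

[13] D. S. Johnson, M. Minkoff, and S. Phillips. The prize collecting Steiner tree problem: Theory and practice. In *Proc. 11th ACM-SIAM Symp. on Discrete Algorithms*, pages 760–769, 2000.

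[14] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

[15] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proc. 36th IEEE Symp. on Foundations of Computer Science*, pages 182–191, 1995.
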